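# A Local Law for the Per-Component MMSE in Bayesian Linear Estimation with Small Independent Matrix Entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Message passing algorithms for sparse Bayesian estimation predict an error variance for each component of the signal. For Gaussian priors, random matrix theory can check these predictions. For non-Gaussian priors the variance recursion may have many fixed points, and replica formulas identify the correct one only on average over the components, or when the components are exchangeable. We identify it for every component. The $N\times M$ measurement matrix has independent centered entries bounded by $\sqrt v$, with an arbitrary variance profile whose row and column sums are bounded. The priors are known, independent and possibly all different. They belong to a light-tailed class that contains bounded, Gaussian, Laplacian and Bernoulli–Gaussian laws. The noise is Gaussian, with variance in a fixed compact interval of $(0,\infty)$. We prove that, with high probability over the matrix, the Minimum Mean Squared Error (MMSE) of all components simultaneously is given by the fixed point that minimizes the replica free energy. This holds up to an additive error and a shift of the noise variance, both $O(v^{c}\log(M+N))$ for an absolute $c>0$. A polylogarithmic number of nonzero entries per row and column is therefore enough.**

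## I. Introduction

We consider the estimation of $\boldsymbol x\in\mathbb R^M$ from $\boldsymbol y=\mathbf A\boldsymbol x+\sqrt\nu\,\boldsymbol w$, where $\mathbf A$ is a known $N\times M$ matrix and $\boldsymbol w$ is standard Gaussian noise. In Sparse Bayesian Learning (SBL) [2], each $x_i$ has its own prior. Generalized Approximate Message Passing (GAMP) [3] then predicts a separate error variance for each $x_i$. Thomas and Slock [1] pointed out that optimality of the sum MSE does not validate these individual predictions. They obtained per-component optimality for Gaussian priors and i.i.d. $\mathbf A$, and derived the recursion for general entry magnitudes and general priors.

With Gaussian priors the posterior variances are diagonal entries of a resolvent, for which deterministic equivalents and local laws are available [4], [5]. Other priors admit no such representation. The replica method [6], [7] predicts that the MMSE corresponds to the fixed point of least free energy. This has been proved for i.i.d. Gaussian matrices [8], [9]; see also [9] for spatial coupling and [10], [11] for sparse random matrices. Individual posterior marginals were characterized in [12] for i.i.d. Gaussian designs and strongly log-concave priors. For variance profiles, [13] and [14] describe the iterates of message passing algorithms, but not the Bayes estimator.

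A free energy formula with error $o(N)$ cannot determine a prescribed component of an inhomogeneous system. For example, if each measurement involves polylogarithmically many components, a group of that size can have a phase transition of its own. Its phase can also be dictated by a distant, much larger part of the system. The normalized free energy does not see this group.

### A. Contributions of this paper

- We determine the MMSE of every component, for a single realization of $\mathbf A$, under assumptions (A1)–(A2) below and up to a small shift in $\nu$ (Theorem 1). We do not assume a limiting profile, a block structure, a tree-like graph or a unique fixed point. To our knowledge, this is the first such result for non-Gaussian priors.
- We deduce, component by component, when the message passing variance prediction is Bayes optimal (Corollary 1).
- We give a method for passing from free energies to individual components. An interpolation acts on an arbitrary set $R$ of measurements, with error small compared to $|R|$. Applied to the measurements at which the prediction fails, it shrinks that set until it is empty.

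The interpolation localizes those of [15], [16]. Revealing random components is a device from [11], and the comparison of minimizers is that of Topkis [17]. The final iteration is modeled on De Giorgi's method for quasi-minima [18].

## II. Data Model

The variables $\mathbf A,\boldsymbol x,\boldsymbol w$ are independent. Fix $K\ge2$.

**(A1)** The entries $A_{ai}$ are independent and centered, with $|A_{ai}|\le\sqrt v$. All row and column sums of the profile $\Phi_{ai}=\mathrm EA_{ai}^2$ are at most $K$.

**(A2)** The $x_i$ are independent, with known laws. Each law is a mixture of laws that have mean in $[-K,K]$ and satisfy the Poincaré inequality $\mathrm{Var}f\le K\,\mathrm Ef'^2$.

Point masses are allowed in (A2), so every prior on $[-K,K]$ is included. So are Gaussian and Laplacian mixtures with bounded means and scales, but not the Student-t prior. Each moment of $x_i$ is bounded in terms of $K$. The per-component MMSE is

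$$\mathrm{MMSE}_i(\nu|\mathbf A)=\mathrm E\big[\mathrm{Var}(x_i|\boldsymbol y,\mathbf A)\,\big|\,\mathbf A\big].$$

For Gaussian priors it is the posterior variance itself. Let $I_i(s)$ and $\mathrm{mmse}_i(s)$ be the mutual information and MMSE of the scalar channel $\sqrt s\,x_i+\mathcal N(0,1)$. Then $I_i'=\frac12\mathrm{mmse}_i$ [19], and $\mathrm{mmse}_i$ is nonincreasing with Lipschitz constant at most $\mathrm Ex_i^4$.

*Notations:* Rows are indexed by $a,b$ and columns by $i,j$. We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the operator norm. Vector inequalities, $\vee$ (maximum), $\wedge$ (minimum) and $(\cdot)_+$ act componentwise. Constants $C,c>0$ depend only on $K$.

## III. Variance Recursion and Free Energy Optimization

The variance recursion, or state evolution, of Bayesian GAMP is

$$T_a\leftarrow\frac1{\nu+(\Phi m)_a},\qquad m_i\leftarrow\mathrm{mmse}_i\big((\Phi^TT)_i\big).\tag{1}$$

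This map is monotone. Started from the prior variances, it decreases to its largest fixed point $m^{\rm MP}(\nu)$. For Gaussian priors and $\Phi_{ai}=A_{ai}^2$ it is [1, eq. (19)]. Its fixed points are the stationary points of the free energy

$$P_\nu(T)=\sum_iI_i\big((\Phi^TT)_i\big)+\frac12\sum_a(\nu T_a-\log T_a),\qquad T\in(0,\infty)^N.$$

This function is coercive. Let $T^*(\nu)$ be any global minimizer, and put $s^*(\nu)=\Phi^TT^*(\nu)$ and $m_i^*(\nu)=\mathrm{mmse}_i(s_i^*(\nu))$.

**Lemma 1.** *Let $T^*=T^*(\nu^*)$. For all $T$ and $\nu$,*

$$\begin{aligned}P_\nu(T\vee T^*)-P_\nu(T)&\le-\tfrac12(\nu^*-\nu)\|(T^*-T)_+\|_1,\\ P_\nu(T\wedge T^*)-P_\nu(T)&\le-\tfrac12(\nu-\nu^*)\|(T-T^*)_+\|_1.\end{aligned}\tag{2}$$

*If $\nu<\nu'$, then $m^*(\nu)\le m^*(\nu')$ and $1/T_a^*(\nu')\ge1/T_a^*(\nu)+\nu'-\nu$.*

*Proof:* The mixed second derivatives of $P_\nu$ are nonpositive. Hence $P_\nu(T\vee T^*)+P_\nu(T\wedge T^*)\le P_\nu(T)+P_\nu(T^*)$. This gives (2) at $\nu=\nu^*$, and the general case follows because $P_\nu$ is affine in $\nu$.

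Now take $\nu^*=\nu'$ and $T=T^*(\nu)$ in the first line. The left side is nonnegative, so $T^*(\nu')\le T^*(\nu)$. The remaining claims follow from (1). ∎

**Theorem 1.** *There is $C=C(K)$ with the following property. Assume (A1)–(A2), and suppose that*

$$\varepsilon:=C\,v^{1/252}\log(M+N)\le\frac1{2K}.$$

*Then, with probability at least $1-\exp(-v^{-1/4})$ over $\mathbf A$, simultaneously for all $i$ and all $\nu\in[1/K,K]$,*

$$m_i^*(\nu-\varepsilon)-\varepsilon\le\mathrm{MMSE}_i(\nu|\mathbf A)\le m_i^*(\nu+\varepsilon)+\varepsilon.\tag{3}$$

A shift in $\nu$ is necessary, since $m_i^*$ can jump whereas the MMSE is continuous. We have not optimized the exponent.

As an example, take any bipartite graph of maximum degree $\Delta$, and put independent random signs $\pm\Delta^{-1/2}$ on its edges. Then $\varepsilon\to0$ as soon as $\Delta/\log^{252}(M+N)\to\infty$, however many short cycles the graph has.

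Gaussian entries are covered by conditioning on $A_{ai}^2\le30\,\Phi_{ai}\log(M+N)$ for all $a,i$. This costs probability at most $(M+N)^{-10}$. It multiplies $\Phi$ by a common factor $1-O((M+N)^{-10})$, which amounts to rescaling $\nu$.

**Corollary 1.** *On the event of Theorem 1, for every $i$ and every interval $J\subset[1/K,K]$,*

$$\int_J|\mathrm{MMSE}_i-m_i^*|\,d\nu\le C\varepsilon,\qquad\int_J|\mathrm{MMSE}_i-m_i^{\rm MP}|\,d\nu=\int_J(m_i^{\rm MP}-m_i^*)\,d\nu+O(\varepsilon).$$

*For Gaussian priors, $|\mathrm{MMSE}_i-m_i^{\rm MP}|\le C\varepsilon$ for all $i$ and all $\nu\in[1/K,K]$.*

*Proof:* Integrate (3), using that $m_i^*$ is monotone and bounded and that $m^{\rm MP}\ge m^*$.

For Gaussian priors, let $T,T'$ be fixed points at $\nu,\lambda\nu$ with $\lambda\ge1$. Put $\mu=\max_aT_a/T_a'$. If $\mu>\lambda$, then $\mathrm{mmse}_i(s/\mu)\le\mu\,\mathrm{mmse}_i(s)$ and (1) give $1/T_a'<\mu/T_a$ for all $a$, a contradiction. Thus the fixed point is unique, and $m^*(\lambda\nu)\le\lambda m^*(\nu)$. The claim follows from (3). ∎

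The rest of the paper proves Theorem 1. Section IV shows that the true variances satisfy (1) approximately. Section V selects the fixed point. Section VI removes the average over $\mathbf A$.

## IV. Local Variance Equations

### A. Auxiliary systems

We center the priors, which changes neither $I_i$ nor any MMSE. Set

$$1/\delta=\lfloor v^{-1/252}\rfloor,\qquad\rho=\delta^6,\qquad\ell=\rho^3,\qquad n=\ell^{-7},$$

so that $v\le\ell^{14}$. By the choice of $C$ in Theorem 1, $\delta\log(M+N)$ is smaller than any constant required below.

We use three standard results.

- By [21, Cor. 3.12 and Rem. 3.13], $\Pr(\|\mathbf A\|\ge4\sqrt K+u)\le(M+N)e^{-cu^2/v}$. Put $C_1=4\sqrt K+1$. The event $\|\mathbf A\|>C_1$ then contributes at most $e^{-c/v}$ to any fixed moment of $\|\mathbf A\|$. This is negligible against fixed powers of $n$ and $M+N$.
- The Efron–Stein inequality [22]: if $f$ is a function of independent blocks and $f_k$ does not depend on block $k$, then $\mathrm{Var}f\le\sum_k\mathrm E(f-f_k)^2$.
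- Talagrand's inequality [22]: a convex 1-Lipschitz function of independent variables bounded by $\sqrt v$ deviates from its median by more than $u$ with probability at most $4e^{-cu^2/v}$.

An auxiliary system has parameters $(W,s,t)$, with $W\in[0,C]^N$, $s\in[0,C]^M$ and $|t|\le\frac12$. Draw independent Bernoulli variables $\theta_a$ of mean $p=\min(1,1+t)$ and $\theta_i'$ of mean $p'=\min(1,1-t)$. Replace $x_i$ by $\theta_i'x_i$, and keep the name $x_i$. The *data* consist of $\mathbf A,\theta,\theta'$ and

$$o=\Big(\big(\sqrt{\theta_aW_a}(\mathbf Ax)_a\big)_a,\ \big(\sqrt{s_i}\,x_i\big)_i\Big)+w=:\Lambda x+w,$$

where $w$ is standard Gaussian. Negative $t$ deletes random rows. Positive $t$ deletes random columns, which is equivalent to revealing those components. Define

$$F=I(x;o|\mathbf A,\theta,\theta'),\qquad m_i=\mathrm E\,\mathrm{Var}(x_i|\text{data}),$$

$$V_a=\mathrm E\,\theta_a\mathrm{Var}((\mathbf Ax)_a|\text{data}),\qquad T_a=pW_a-W_a^2V_a.$$

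**(F1)** $F$ is concave in $(W,s)$, with $\partial_{W_a}F=V_a/2$ and $\partial_{s_i}F=m_i/2$ [19], [20].

**(F2)** In each parameter $W_b,s_j,t$, the quantities $m_i$ and $V_a/p$ are nonincreasing, and $T_a$ is nondecreasing.

Indeed, raising a parameter adds observations. For the dependence of $T_a$ on $W_a$, note that $T_a/p$ is the conditional Fisher information of $(\mathbf Ax)_a+W_a^{-1/2}w_a$. This decreases when independent noise is added.

Write $\langle\cdot\rangle$ for the posterior mean. Let $x^0=x$, let $x^1,x^2,\dots$ be independent posterior samples, and put $w^k=o-\Lambda x^k$. The pairs $(x^k,w^k)$ are exchangeable. For every fixed $\mathbf A,\theta,\theta'$, each has the law of $(x,w)$. In particular $T_a=\mathrm E\,\theta_aW_aw_a^0w_a^1$.

An *admissible path* is a map $\tau\mapsto(e^\tau W,s(\tau),t+\tau)$ on $[0,\ell]$, where $s$ is $C^1$, $ds/d\tau\ge s$, and $[t,t+\ell]$ lies in $[-\frac12,0]$ or in $[0,\frac12]$. We write $\mathrm{Av}$ for the average over $\tau\in[0,\ell]$.

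In the *frozen setting*, the deletion parameter stays at $0$ along the path. All columns of $\mathbf A$ except column $i$ are fixed and form a matrix of norm at most $C_1$. Expectations are then conditional on those columns.

### B. Concentration of local overlaps

**Lemma 2.** *Let $D\in[0,v]^N$ satisfy $\|D\|_1\le K$, and put $U=\sum_aD_a\theta_aW_aw_a^0w_a^1$. Along an admissible path,*

$$\mathrm{Av}\,\mathrm E|U-\mathrm EU|\le C\ell^3.$$

*Suppose a second admissible path differs only in $s_i(\tau)$ and by multiplying column $i$ by a number in $[0,1]$. Then its overlap $U'$ satisfies $\mathrm{Av}|\mathrm EU-\mathrm EU'|\le C\ell^3$. Both statements also hold in the frozen setting.*

*Proof: Step 1: a virtual observation.* Put

$$B=\mathrm{Diag}(\sqrt{D_a}\,\theta_aW_a)\mathbf A,\qquad\Sigma=\mathrm{Cov}(Bx|\text{data}),\qquad o'=\sqrt nBx+w',$$

with fresh standard Gaussian noise $w'$. Let $\iota$ be the mutual information between $x$ and $o'$ under the posterior. It is a function of the data. Put

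$$\psi=\mathrm E[\iota|\mathbf A,\theta,\theta'],\qquad\Gamma=\tfrac12\mathrm{tr}\,\Sigma-\iota/n.$$

Since $\iota\le\frac12\log\det(\mathbf I+n\Sigma)$ and $\log(1+u)\le1+u/2$,

$$\Gamma\ge0,\qquad\|\Sigma\|\le4\Gamma+2/n,\qquad0\le\mathrm E\psi\le Cn.\tag{4}$$

Observing $o'$ raises the precision of row $a$ by $nD_aW_a^2\le\beta W_a$, where $\beta=C\ell^7$. By (F2), the function $g(\tau)=\sum_aD_aW_a^2V_a/p$ is bounded and nonincreasing. By (F1), for $\tau\le\ell-\beta$,

$$\frac2n\mathrm E\iota\ge\mathrm E\,\mathrm{tr}\,\mathrm{Cov}(Bx|\text{data},o')\ge p\,g(\tau+\beta).$$

Since $\mathrm E\,\mathrm{tr}\,\Sigma=p\,g(\tau)$, integration gives

$$\mathrm{Av}\,\mathrm E\Gamma\le C\beta/\ell\le C\ell^6.\tag{5}$$

*Step 2: fluctuations for a given matrix.* Fix $\mathbf A,\theta,\theta'$ with $\|\mathbf A\|\le2C_1$. We claim that $(o,o')$ satisfies a Poincaré inequality with constant $C$ (compare [23]).

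Its signal part is $\bar\Lambda x$, where $\|\bar\Lambda\|\le L$ for some $L=L(K)$. With independent standard Gaussian vectors $\xi,\xi'$, it has the law of

$$\bar\Lambda(x+\xi/L)+(\mathbf I-\bar\Lambda\bar\Lambda^T/L^2)^{1/2}\xi'.$$

By tensorization it suffices to treat $x_j+\xi_j/L$. Its law is a mixture of laws $Q$ with Poincaré constant at most $C$ and density at least $c$ on $[0,1]$. Each satisfies $(\mathrm E_Qf-\int_0^1f)^2\le\mathrm{Var}_Qf/c$, and hence $\mathrm E_Q(f-\int_0^1f)^2\le C\,\mathrm E_Qf'^2$. Averaging over $Q$ proves the claim.

Apply it to

$$Z(o,o')=\log\big\langle\exp(\sqrt n\,o'^TBx-n|Bx|^2/2)\big\rangle.$$

If $\langle\cdot\rangle'$ also conditions on $o'$, then

$$\nabla_oZ=\Lambda(\langle x\rangle'-\langle x\rangle),\qquad\nabla_{o'}Z=\sqrt nB\langle x\rangle',\qquad\mathrm E[Z|\text{data}]=\tfrac n2\langle|Bx|^2\rangle-\iota.$$

Given $\mathbf A,\theta,\theta'$, the variance of $|Bx|^2$ is at most $C\|B^TB\|_F^2\le Cv$. On the negligible event $\|\mathbf A\|>2C_1$ we use $0\le\iota\le n\langle|Bx|^2\rangle/2$. Therefore

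$$\mathrm E(\iota-\psi)^2\le C\big(n+\mathrm E|\nabla_oZ|^2\big).\tag{6}$$

*Step 3: fluctuations of the matrix.* When rows are being deleted, take as blocks the pairs (row $a$, $\theta_a$). When columns are being deleted, take the pairs (column $j$, $\theta_j'$). The chain rule gives

$$\begin{aligned}\Delta_a&:=\psi|_{\theta_a=0}-\psi|_{\theta_a=1}=I(o_a;o'_{-a}|o_{-a})-I(x;o_a'|o,o'_{-a}),\\ \Delta_j&:=\psi|_{\theta_j'=1}-\psi|_{\theta_j'=0}=I(x_j;o'|o).\end{aligned}$$

Here the subscript $-a$ omits coordinate $a$, and the informations are computed at fixed $\mathbf A,\theta,\theta'$ with the block kept. The capacity bound for a Gaussian channel yields

$$-CnD_a|\mathbf A_{a,:}|^2\le\Delta_a\le C|\mathbf A_{a,:}|^2,\qquad0\le\Delta_j\le C(1+|\mathbf A_{:,j}|^2).\tag{7}$$

The entries of a deleted block do not affect $\psi$. So Efron–Stein and (7) give

$$\mathrm{Var}\,\psi\le\sum_k\mathrm E\Delta_k^2\le C+C\sum_k\mathrm E|\Delta_k|\le Cn+C\sum_k\mathrm E\Delta_k.\tag{8}$$

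Next differentiate $\mathrm E\psi$, which is the difference of the informations carried by $(o,o')$ and by $o$. By (F1) and $ds/d\tau\ge s$, the growth of the precisions in $o$ contributes at most $-\frac12\mathrm E|\nabla_oZ|^2$. The change of the deletion probability contributes $-\sum_k\mathrm E\Delta_k$. Since $\sum_k\mathrm E\Delta_k\ge-Cn$, (6) and (8) imply

$$\mathrm{Var}\,\iota\le Cn-C\frac d{d\tau}\mathrm E\psi,\qquad\text{so}\qquad\mathrm{Av}\,\mathrm{Var}\,\iota\le Cn/\ell.\tag{9}$$

In the frozen setting there is no deletion term, and $\mathrm{Var}\,\psi\le\mathrm E\Delta_i^2\le C$. Thus (9) still holds.

*Step 4: the overlap.* By (5) and (9),

$$\mathrm{Av}\,\mathrm E|\mathrm{tr}\,\Sigma-\mathrm E\,\mathrm{tr}\,\Sigma|\le C\ell^6+C(n\ell)^{-1/2}\le C\ell^3.$$

Let $X_a=\sqrt{D_a\theta_aW_a}\,w_a$. Its posterior covariance is $e^\tau\Sigma$, and $U$ is the inner product of two posterior samples of $X$. Hence

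$$\mathrm E[U|\text{data}]=\langle|X|^2\rangle-e^\tau\mathrm{tr}\,\Sigma,\qquad\mathrm{Var}(U|\text{data})\le2e^\tau\|\Sigma\|\langle|X|^2\rangle.$$

Since $\mathrm{Var}|X|^2\le Cv$, the first claim follows from (4) and (5).

For the second claim, write $\mathrm EU=\mathrm E|X|^2-2e^\tau(\mathrm E\Gamma+\mathrm E\psi/n)$. Once $x_i$ is revealed, the two systems coincide. By the bound on $\Delta_i$, their values of $\mathrm E\psi$ differ by at most $C$. Now use (5) for both. ∎

### C. The column and row equations

**Lemma 3.** *Along an admissible path $(e^\tau W,e^\tau s,t+\tau)$, for every $i$ and every $a$,*

$$\mathrm{Av}\,\big|m_i-p'\,\mathrm{mmse}_i\big(e^\tau s_i+(\Phi^TT)_i\big)\big|\le C\ell,\tag{10}$$

$$\mathrm{Av}\,\Big|V_a-\frac{p\,(\Phi m)_a}{1+e^\tau W_a(\Phi m)_a}\Big|\le C\sqrt\ell.\tag{11}$$

*Equation (10) also holds for the random column in the frozen setting.*

*Proof:* Let $\mathrm E_0$ denote expectation at fixed $\mathbf A,\theta,\theta'$. Relative to the priors, the joint density of $o$ and $q$ samples is $f(o)^{1-q}\prod_{k<q}f(o|x^k)$. Thus, for a polynomial $\varphi$ in $(x^k,w^k)_{k<q}$,

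$$\frac{\partial\,\mathrm E_0\varphi}{\partial\Lambda_{ai}}=\mathrm E_0\Big[\varphi\Big(\sum_{k<q}w_a^kx_i^k-(q-1)w_a^qx_i^q\Big)-\sum_{k<q}x_i^k\frac{\partial\varphi}{\partial w_a^k}\Big].\tag{12}$$

Each $(x^k,w^k)$ has the law of $(x,w)$. For the polynomials used below, derivatives up to third order are therefore bounded uniformly in $\Lambda$. Taylor's formula also gives

$$|\mathrm E\,A_{ai}g(A_{ai})-\Phi_{ai}\,\mathrm Eg'(A_{ai})|\le2\sqrt v\,\Phi_{ai}\sup|g''|.\tag{13}$$

*Columns.* Let $\varphi$ depend only on $x^0,x^1$. Two applications of (12) give

$$\frac{\partial^2\mathrm E_0\varphi}{\partial\Lambda_{ai}^2}=\mathrm E_0\Big[\varphi\sum_{k,k'=0}^3c_{kk'}x_i^kx_i^{k'}\big(w_a^kw_a^{k'}-1_{k=k'}\big)\Big],\tag{14}$$

where $(c_{kk'})=(1,1,-1,0)^T(1,1,1,-2)$. Put $Y=\varphi\sum_{k\ne k'}c_{kk'}x_i^kx_i^{k'}$. Appending a row whose only entry is $u$, in column $i$, is equivalent to raising $s_i$ by $u^2$. Applying (14) to this row at $u=0$ shows that $\partial_{s_i}\mathrm E_0\varphi=\frac12\mathrm E_0Y$.

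Let $r(\tau)=(\Phi^TT)_i$ along the given path. It is nondecreasing by (F2). For $\lambda\in[0,1]$, multiply column $i$ by $\sqrt{1-\lambda}$ and set $s_i(\tau)=e^\tau(s_i+\lambda r(\tau))$. This path is admissible.

Take $D_a=\Phi_{ai}$ in Lemma 2. At $\lambda=0$ we have $\mathrm EU=e^{-\tau}r$. Both parts of that lemma, together with $\|\cdot\|_{L^2}\le\|\cdot\|_{L^1}^{1/3}\|\cdot\|_{L^4}^{2/3}$, give $\mathrm{Av}\|U-r\|_{L^2}\le C\ell$ for every $\lambda$. By (13) and (14),

$$\frac{d\,\mathrm E\varphi}{d\lambda}=\frac{e^\tau r}2\mathrm EY-\frac{e^\tau}2\mathrm E\Big[\varphi\sum_{k,k'}c_{kk'}x_i^kx_i^{k'}\sum_a\Phi_{ai}\theta_aW_a\big(w_a^kw_a^{k'}-1_{k=k'}\big)\Big]+O(\sqrt v).$$

The sum over $a$ has the law of $U$ when $k\ne k'$. It has $L^2$ norm $O(\sqrt v)$ when $k=k'$. The main terms therefore cancel, and

$$\mathrm{Av}\,\big|\mathrm E\varphi|_{\lambda=0}-\mathrm E\varphi|_{\lambda=1}\big|\le C\ell.\tag{15}$$

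At $\lambda=1$, component $i$ is independent of the rest and is observed through a scalar channel. The choice $\varphi=(x_i^0-x_i^1)^2/2$ proves (10).

*Rows.* For $j\ne i$, apply (15) to $x_i^0x_i^1$, to $x_j^0x_j^1$, and to their product. This gives $\mathrm{Av}|\mathrm{Cov}(x_i^0x_i^1,x_j^0x_j^1)|\le C\ell$. Hence the overlaps $Q^{kk'}=\sum_j\Phi_{aj}x_j^kx_j^{k'}$ satisfy

$$\mathrm{Av}\,\mathrm{Var}\,Q^{01}\le C\ell,\qquad\mathrm{Var}\,Q^{00}\le Cv,\qquad\mathrm E(Q^{00}-Q^{01})=(\Phi m)_a.$$

Suppose $W_a>0$. Start from the identity

$$e^\tau W_aV_a=\mathrm E\,\theta_aw_a^0(w_a^0-w_a^1)=-\sum_j\mathrm E\,\Lambda_{aj}w_a^0(x_j^0-x_j^1).$$

Equations (12) and (13) turn it into

$$V_a=-\mathrm E\,\theta_a\Big[\big((w_a^0)^2-1\big)(Q^{00}-Q^{01})+w_a^0w_a^1(Q^{01}-Q^{11})-w_a^0w_a^2(Q^{02}-Q^{12})\Big]+O(\sqrt v).$$

Replacing each $Q^{kk'}$ by its mean gives $V_a=(\Phi m)_a(p-e^\tau W_aV_a)$, with an error whose average absolute value is $O(\sqrt\ell)$. This is (11). If $W_a=0$, row $a$ is independent of the posterior and (11) is exact. ∎

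## V. Selection of the Fixed Point

### A. Interpolation on a set of rows

Fix $\nu\in[1/(2K),2K]$ and a set $R$ of rows. Fix $t$ such that $[t,t+\delta]$ lies in $[-\frac12,0]$ or in $[0,\frac12]$. From now on $p$ denotes its value at $t$.

Put $\omega=\Phi\Phi^T1_R$, so that $\omega\le K^2$ and $\|\omega\|_1\le K^2|R|$. We allow perturbations $h\in\mathbb R^N$ of the noise variances with

$$|h_a|\le\delta\quad(a\in R),\qquad|h_b|\le\delta^3\omega_b\quad(b\notin R),$$

and write $W_a^h=1/(\nu+h_a)$. Let $W^{\rm ref}$ vanish on $R$ and equal $1/(\nu+\delta^3\omega_b)$ elsewhere. For $0\le\tau\le\rho$ define

$$G(W,s,\tau)=F(e^\tau W,e^\tau s,t+\tau)-F(e^\tau W^{\rm ref},0,t+\tau).$$

We use only arguments with $W\ge W^{\rm ref}$ and $\|W-W^{\rm ref}\|_1+\|s\|_1\le C|R|$.

Split the observations into reference observations and conditionally independent additional ones. Then $G$ is the information in the additional observations, given the reference ones. Improving the reference observations, or revealing components, can only decrease it. Between $\tau$ and $\tau'\ge\tau$, the expected total precision of the additional observations grows by at most $C(\tau'-\tau)|R|$. Thus

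$$0\le G\le C|R|,\qquad G(W,s,\tau')\le G(W,s,\tau)+C(\tau'-\tau)|R|.\tag{16}$$

This one-sided bound lets us perturb the whole system while paying only in proportion to $|R|$.

A *trial vector* $S$ vanishes off $R$ and has entries in $[1/C_2,C_2]$ on $R$. Here $C_2=C_2(K)$ is large enough to accommodate the minimizers $T^*$ and the vector $\bar S$ constructed below. Define

$$\kappa(S,W)=\tfrac12\big(p\log(pW/S)-p+S/W\big),$$

$$H(h,\tau)=G(W^h,0,\tau)+\frac p2\sum_a\log(1+h_a/\nu),$$

$$\widetilde H(h,S,\tau)=G(W^h1_{R^c},\Phi^TS,\tau)+\sum_{a\in R}\kappa(S_a,W_a^h)+\frac p2\sum_a\log(1+h_a/\nu).$$

In the *decoupled system* that defines $\widetilde H$, scalar channels replace the rows in $R$.

**Lemma 4.** *Let $0\le\tau\le\rho-\rho^2$.*

*(a) For all allowed $h$ and all trial vectors $S$, $\;H(h,\tau+\rho^2)\le\widetilde H(h,S,\tau)+C\rho|R|$.*

*(b) Some trial vector $\bar S$ satisfies $\widetilde H(0,\bar S,\tau+\rho^2)\le H(0,\tau)+C\rho|R|$.*

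*Proof:* We first describe one step from a point $(W,s,\tau)$. By (11), there is $\tau'\in[\tau,\tau+\ell]$ at which the errors in the row equations sum over $R$ to at most $C\rho|R|$. Let $\phi_a=(\Phi m)_a\in[0,C]$ at that point.

Let $e,\sigma$ be any vectors supported on $R$ with entries $O(\rho)$. Use (16) to move to $\tau'$, bound $G$ by its tangent plane there, and use (16) again. This gives

$$G(W+e,s+\Phi^T\sigma,\tau+\ell)\le G(W,s,\tau)+\frac12\sum_{a\in R}\Big(\frac{p\,e_a\phi_a}{1+W_a\phi_a}+\sigma_a\phi_a\Big)+C\rho^2|R|.\tag{17}$$

We take $1/\rho$ such steps. They advance $\tau$ by $\rho^2$ and accumulate an error $C\rho|R|$.

Consider one row of $R$, whose full precision is $W=W_a^h$, and drop the index $a$. For $u\in[0,1]$, the function $g_u(\phi)=pW\phi/(1+uW\phi)$ is concave on $(-1/W,\infty)$. For $\phi_S=p/S-1/W$,

$$\int_0^1g_u'(\phi_S)\,du=S,\qquad\int_0^1g_u(\phi_S)\,du-S\phi_S=2\kappa(S,W).\tag{18}$$

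(a) Start from the decoupled system. Raise the precision from $uW$ to $(u+\rho)W$, with $\sigma=-\int_u^{u+\rho}g'_{u'}(\phi_S)\,du'$. By (18), the scalar channels disappear at $u=1$. Up to $O(\rho^2)$, this row contributes to (17)

$$\tfrac\rho2\big(g_u(\phi)-\phi g_u'(\phi_S)\big)\le\tfrac\rho2\big(g_u(\phi_S)-\phi_Sg_u'(\phi_S)\big).$$

The sum over the steps is at most $\kappa(S,W)+O(\rho)$.

(b) Start from the full system. Lower the precision from $uW$ to $(u-\rho)W$, with $\sigma=\rho g_u'(\phi)$ at the current value of $\phi$. Let $\bar S$ be the sum of these increments. It is bounded above and below by positive constants. By concavity, each step contributes

$$-\tfrac\rho2\big(g_u(\phi)-\phi g_u'(\phi)\big)\le-\tfrac\rho2\big(g_u(\phi_{\bar S})-\phi_{\bar S}g_u'(\phi)\big).$$

By (18), the sum is at most $-\kappa(\bar S,W)+O(\rho)$. ∎

### B. Shrinking the exceptional set

Let $T(\nu,t)$ denote the vector $T$ of the auxiliary system with $W_a=1/\nu$ and $s=0$. Put

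$$T^-=T(\nu+2\delta,t),\qquad T^+=T(\nu-2\delta,t+\delta).$$

**Lemma 5.** *There is $C_0=C_0(K)$ such that the following hold for $T^*=T^*(\nu^*)$ with $\nu^*\in[1/(2K),2K]$.*

*(a) If $\nu^*\ge\nu+C_0(|t|+\delta)$, then $\;|\{a:T_a^+<T_a^*-\delta\}|\le\frac12|\{a:T_a^-<T_a^*\}|$.*

*(b) If $\nu^*\le\nu-C_0(|t|+\delta)$, then $\;|\{a:T_a^->T_a^*+\delta\}|\le\frac12|\{a:T_a^+>T_a^*\}|$.*

*Proof:* In either case, call the set on the right $R$ and the set on the left $R'$. By (F2), $R'\subset R$.

The interval $[0,\rho]$ contains $\lfloor1/(3\rho)\rfloor$ consecutive intervals of length $3\rho^2$. Since $0\le H(0,\cdot)\le C|R|$, one of them, $[\tau_0,\tau_1]$, satisfies $H(0,\tau_0)\le H(0,\tau_1)+C\rho|R|$. Take $\bar S$ from Lemma 4(b) at $\tau_0$, and put $\mathcal I=[\tau_0+\rho^2,\tau_0+\rho^2+\ell]$. Lemma 4 and (16) give, for all $h$, all $S$ and all $\tau\in\mathcal I$,

$$H(h,\tau_1)-H(0,\tau_1)\le\widetilde H(h,S,\tau)-\widetilde H(0,\bar S,\tau)+C\rho|R|.\tag{19}$$

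By (F1), $\partial_{h_a}H=T_a/2+O(\rho)$. By (F2), every system occurring in $H$ has $T^-\le T\le T^+$.

Let $\widetilde T$ be the vector $T$ of the decoupled system at $(0,\bar S,\tau)$. For $a\in R$, the function $\widetilde H$ is affine in $h_a$, with slope $S_a/2$. For $h$ supported off $R$, concavity in $W$ gives

$$\widetilde H(h,\bar S,\tau)-\widetilde H(0,\bar S,\tau)\le\tfrac12h^T\widetilde T+C|h|^2+C\rho\|h\|_1.\tag{20}$$

We prove (a) by three choices in (19).

*1) The decoupled system inherits the bound outside $R$.* Take $S=\bar S$, and $h_b=\delta^3\omega_b$ on the rows $b\notin R$ with $\widetilde T_b<T_b^*$, and $h=0$ elsewhere. Since $T^-\ge T^*$ off $R$, the left side of (19) is at least $\frac12h^TT^*-C\rho|R|$. Using (20) and $\rho=\delta^6$, we obtain

$$\sum_{b\notin R}\omega_b(T_b^*-\widetilde T_b)_+\le C\delta^3|R|\qquad(\tau\in\mathcal I).\tag{21}$$

*2) The vector $\bar S$ nearly dominates $T^*$ on $R$.* Let $\widehat T$ equal $\bar S$ on $R$ and $T^*$ off $R$. Put $d=(T^*-\widehat T)_+$, and take $h=0$ and $S=\bar S+d$. Let $m(\lambda)$ be the MMSE vector of the decoupled system at $\bar S+\lambda d$. By (F1), inequality (19) reads

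$$-C\rho|R|\le\frac{e^\tau}2\int_0^1(\Phi^Td)^Tm(\lambda)\,d\lambda+\frac12\sum_{a\in R}\Big(\nu d_a-p\log\frac{\bar S_a+d_a}{\bar S_a}\Big).$$

The vectors $\bar S$ and $d$ do not depend on $\tau\in\mathcal I$. We may therefore average over $\mathcal I$ and apply (10).

In the system at $\bar S+\lambda d$, the vector $T$ vanishes on $R$. By (F2), it dominates $\widetilde T$ off $R$. Since $\mathrm{mmse}_i$ is nonincreasing and Lipschitz,

$$m_i(\lambda)\le\mathrm{mmse}_i\big((\Phi^T(\widehat T+\lambda d))_i\big)+C\sum_{b\notin R}\Phi_{bi}(T_b^*-\widetilde T_b)_++C(|t|+\rho),$$

up to an error of average size $C\ell$. Now use $\Phi\Phi^Td\le C\omega$, (21), and $|1-p|\le|t|$. We get

$$-C\delta^3|R|\le P_\nu(\widehat T\vee T^*)-P_\nu(\widehat T)+C(|t|+\rho)\|d\|_1.$$

For $C_0$ large, (2) bounds the right side by $-\delta\|d\|_1$. Hence

$$\sum_{a\in R}(T_a^*-\bar S_a)_+\le C\delta^2|R|.\tag{22}$$

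*3) The bound passes back to the full system.* Take $S=\bar S$ and $h=-\delta1_{R'}$. Then (19) gives $\sum_{a\in R'}(\bar S_a-T_a^+)\le C\delta^5|R|$. Together with (22),

$$\delta|R'|\le\sum_{a\in R'}(T_a^*-T_a^+)\le C\delta^2|R|.$$

This proves (a), since $\delta$ is small.

For (b), reverse the three choices.

1. Take $h_b=-\delta^3\omega_b$ where $b\notin R$ and $\widetilde T_b>T_b^*$. Since $T^+\le T^*$ off $R$, this gives (21) for $(\widetilde T_b-T_b^*)_+$.
2. Take $d=-(\widehat T-T^*)_+$. The decoupled vector $T$ is now at most $\widetilde T$, so (10) bounds $m_i(\lambda)$ from below. As $d\le0$, the second line of (2) gives (22) for $(\bar S_a-T_a^*)_+$.
3. Take $h=\delta1_{R'}$. This gives $\sum_{a\in R'}(T_a^--\bar S_a)\le C\delta^5|R|$, and we conclude as before. ∎

**Proposition 1.** *There is $\varepsilon_0\le C\delta\log(M+N)$ such that, for all $\nu\in[3/(4K),3K/2]$,*

$$T^*(\nu+\varepsilon_0)\le T(\nu,-\delta)\le T(\nu,\delta)\le T^*(\nu-\varepsilon_0).\tag{23}$$

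*Proof:* Let $k=\lceil\log_2(2N)\rceil$. For $j=0,\dots,k$ put $\nu_j^*=\nu+C_3(k+j)\delta$ and

$$R_j=\big\{a:\ T_a\big(\nu+4(k-j)\delta,\,-(k-j+1)\delta\big)<T_a^*(\nu_j^*)\big\}.$$

Choose $C_3=C_3(K)$ large. Then Lemma 1 gives $T^*(\nu_{j+1}^*)\le T^*(\nu_j^*)-\delta$, and the hypothesis of Lemma 5(a) holds at every step. Hence $|R_{j+1}|\le|R_j|/2$. Since $|R_0|\le N$, the set $R_k$ is empty. This is the first inequality, with $\varepsilon_0=2C_3k\delta$.

For the last inequality, use Lemma 5(b) with the systems $(\nu-4(k-j)\delta,\,(k-j+1)\delta)$ and with $\nu_j^*=\nu-C_3(k+j)\delta$. The middle inequality is (F2). ∎

## VI. Proof of Theorem 1

Fix $i$. Put $r(\nu,t)=(\Phi^TT(\nu,t))_i$. Let $r(\nu|\mathbf A)$ be the same quantity with no deletions and with expectations conditional on $\mathbf A$.

*Step 1: the effective precision for a given matrix.* Define $\psi$ as in Lemma 2, with $D_a=\Phi_{ai}$, $W_a=1/\nu$, $s=0$ and $\tau=0$. Write $\mathrm E_t\psi$ for its mean at deletion parameter $t$, and $\psi(\mathbf A)$ for its value without deletions. Observing $o'$ leaves every precision below $1/(\nu-\delta)$. So (F1) and (F2) give, for $|t|\le\delta$,

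$$r(\nu,t)-C\delta\le\|D\|_1/\nu-2\,\mathrm E_t\psi/n\le r(\nu-\delta,t)+C\delta.\tag{24}$$

The same bounds relate $\psi(\mathbf A)$ to $r(\cdot|\mathbf A)$.

We claim that, except with probability $Ce^{-c\delta^2n}$,

$$\mathrm E_\delta\psi-C\delta n\le\psi(\mathbf A)\le\mathrm E_{-\delta}\psi+C\delta n.\tag{25}$$

For the upper bound, condition each row to have norm at most $C_1$. This preserves the independence of the rows, and changes probabilities and $\mathrm E_{-\delta}\psi$ negligibly.

Let $\psi_a$ be the mean of $\psi$ when the first $a$ rows are fixed and kept, while the others are random and deleted with probability $\delta$. Thus $\psi_0=\mathrm E_{-\delta}\psi$ and $\psi_N=\psi(\mathbf A)$. Let $\bar\Delta_a$ be the corresponding average of $\Delta_a$ over the later rows, and let $\mathrm E^{(a)}$ average over row $a$. Then

$$\psi_a-\psi_{a-1}=-\bar\Delta_a+(1-\delta)\mathrm E^{(a)}\bar\Delta_a.$$

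By (7), $-CnD_a\le\bar\Delta_a\le C$. Take $\lambda=c\delta$, and use $e^{-u}\le1-u+u^2$ for $|u|\le1$. This gives

$$\log\mathrm E^{(a)}e^{\lambda(\psi_a-\psi_{a-1})}\le-\lambda\delta\,\mathrm E^{(a)}\bar\Delta_a+C\lambda^2\,\mathrm E^{(a)}|\bar\Delta_a|\le C\lambda\delta nD_a.$$

Iterating over $a$ and applying Markov's inequality proves the upper bound in (25).

For the lower bound, condition and expose the columns instead. Now $\psi_{j-1}-\psi_j=-\bar\Delta_j+(1-\delta)\mathrm E^{(j)}\bar\Delta_j$ with $0\le\bar\Delta_j\le C$, and the same estimate applies.

Combining (23)–(25), except with probability $Ce^{-c\delta^2n}$,

$$s_i^*(\nu+\delta+\varepsilon_0)-C\delta\le r(\nu|\mathbf A)\le s_i^*(\nu-\delta-\varepsilon_0)+C\delta.\tag{26}$$

*Step 2: averaging over column $i$ only.* Let $\bar r(\nu)$ and $\bar m(\nu)$ be the means of $r(\nu|\mathbf A)$ and $\mathrm{MMSE}_i(\nu|\mathbf A)$, given the other columns. Since $0\le r\le C$, Markov's inequality shows that $\bar r(\nu)$ satisfies (26), except with probability $C\delta^{-1}e^{-c\delta^2n}$.

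The other columns form a matrix of norm at most $C_1$, except with probability $e^{-c/v}$. Apply the frozen version of (10) to the paths starting at noise variances $\nu$ and $\nu+\delta$. By (F2),

$$\mathrm{mmse}_i(\bar r(\nu-\delta))-C\ell\le\bar m(\nu)\le\mathrm{mmse}_i(\bar r(\nu+\delta))+C\ell.$$

Consequently,

$$m_i^*(\nu-2\delta-\varepsilon_0)-C\delta\le\bar m(\nu)\le m_i^*(\nu+2\delta+\varepsilon_0)+C\delta.\tag{27}$$

*Step 3: fixing column $i$.* With the other columns fixed, view $\mathrm{MMSE}_i$ as a function $f(z)$ of $z=\mathbf A_{:,i}$. In a derivative along a unit vector, (12) and (14) hold with $w_a^k$ replaced by the projection of $w^k$ on that vector. This projection is standard Gaussian. Hence $|\nabla f|\le C$ and $\|\nabla^2f\|\le C$.

Thus $f$ is the difference of the convex functions $f+C|z|^2$ and $C|z|^2$. Both are Lipschitz on the ball $|z|\le C_1$, and their restrictions to it extend to convex Lipschitz functions on $\mathbb R^N$. Talagrand's inequality and the boundedness of $f$ give $|f-\bar m(\nu)|\le C\delta$, except with probability $Ce^{-c\delta^2/v}$. So (27) holds for $\mathrm{MMSE}_i(\nu|\mathbf A)$ itself.

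Finally, take a union bound over all $i$ and over a grid of spacing at most $\delta$ in $[1/K,K]$. We have $M\le e^{1/\delta}$ and $\delta^2n=\delta^{-124}$, while $v^{-1/4}\le(2/\delta)^{63}$. The total failure probability is therefore at most $\exp(-v^{-1/4})$. Monotonicity in $\nu$ extends the bounds from the grid to the whole interval, which proves (3). ∎

## VII. Conclusion

For matrices with small independent entries and known light-tailed priors, the minimizer of the replica free energy gives the MMSE of every component, up to a small error and a small shift in noise level. In the same sense, the message passing prediction for a component is Bayes optimal exactly where the largest fixed point agrees with that minimizer on that component.

Our statements concern the Bayes error and the recursion (1). We have not analyzed the GAMP mean iterates, learned hyperparameters, or correlated matrix entries. We do not know whether the factor $\log(M+N)$ can be removed.

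## References

[1] C. K. Thomas and D. Slock, "Posterior variance predictions in sparse Bayesian learning under approximate inference techniques," in *Asilomar Conf. on Sig., Sys., and Comp.*, 2020.

[2] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[3] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," in *IEEE Int. Symp. Inf. Theory*, 2011.

[4] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

[5] J. Alt, L. Erdős, and T. Krüger, "Local law for random Gram matrices," *Electron. J. Probab.*, vol. 22, 2017.

[6] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

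[8] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[10] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," in *IEEE Inf. Theory Workshop*, 2006.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[12] M. Sáenz and P. Sur, "Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out," arXiv:2601.00091, 2026.

[13] Z. Bao, Q. Han, and X. Xu, "A leave-one-out approach to approximate message passing," arXiv:2312.05911, 2023.

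[14] F. Xiao and D. Slock, "Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements," arXiv:2606.04531, 2026.

[15] S. B. Korada and N. Macris, "Tight bounds on the capacity of binary input random CDMA systems," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, vol. 174, 2019.

[17] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[18] M. Giaquinta and E. Giusti, "Quasi-minima," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 1, 1984.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[20] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

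[21] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[23] J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt, "Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence," *Bernoulli*, vol. 24, 2018.
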